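\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,mathtools,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fil}{\mathscr{F}}
\newcommand{\Off}{\mathcal{O}}
\newcommand{\Breg}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}

\title{\LARGE\textbf{The Price of Norm Relaxation in Sparse LQG Control:\\ Rate Floors and Polynomial Performance Gaps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper quantifies what is lost when the number of control actions in an average-cost LQG problem is replaced by a norm of the input, as in $\ell_1$ and group-lasso control.
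We consider controllable plants with positive-definite cost matrices and Gaussian noise that reaches every mode. We fix an arbitrary norm and analyze the exact solution of the relaxed problem.
For unstable plants, its actuation rate exceeds a positive constant for all regularization weights, although every positive rate is attainable at finite cost.
For stable plants that benefit from control, it obtains only a fraction $O(1/\log(1/r))$ of the cost reduction available at its rate $r$.
The main result concerns plants of spectral radius one that have a single input or unit-circle Jordan blocks of equal size.
As the weight grows, periodic control at no higher rate reduces the cost $J$ of the relaxed policy to $J^{1-\beta+o(1)}$, with an explicit $\beta>0$.
If the unit-circle poles are roots of unity, then $\beta=1/2$.
In that case the exponent is exact for single-input plants with invertible dynamics and full-rank noise, so that the relaxation squares the optimal cost up to logarithmic factors.
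\end{abstract}

\section{Introduction}

This paper asks whether convex regularization yields good sparse controllers when the plant is persistently disturbed.
Inputs that are zero most of the time save communication and actuator operation, and they have become a design goal in their own right \cite{survey}.
Counting control actions, however, makes the optimal control problem combinatorial.

There are two main responses to this difficulty.
The first keeps the count and optimizes or approximates the actuation timings \cite{imer,cogill,antunes}.
In this direction, Nishida and Okano \cite{no1} have proposed a rollout algorithm for average-cost LQG control with a price per actuation and bounded its cost in terms of periodic control.
They have since proved strict improvement under additional conditions \cite{no2}.
The second response replaces the count by a norm of the input.
It is supported by equivalence theorems between $L^0$ and $L^1$ optimal control for continuous-time, finite-horizon problems with bounded inputs, both deterministic \cite{nagahara} and stochastic \cite{ito}, and by sparsity results for noise-free infinite-horizon problems \cite{oishi}.
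Norm penalties are also common in predictive control \cite{gallieri,mishra}.

These results do not tell us whether the combinatorial approach is needed.
If the relaxed problem were nearly optimal for a suitable weight, one could solve a convex problem and tune one parameter.
The simulation in \cite{no1} suggests otherwise, since an $\ell_1$-relaxed controller acts there rather often.
It leaves open whether this is due to the chosen weights, to the receding-horizon implementation, or to the relaxation itself.
For scalar Brownian motion, it is classical that proportional costs lead to reflection at a barrier \cite{karatzas}, whereas fixed costs lead to isolated jumps \cite{harrison}.
Those analyses rely on explicit one-dimensional solutions.
We are not aware of bounds on the actuation rate of the relaxed policy for noisy plants of general order.

This paper shows that the relaxation itself has an unbounded loss.
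For controllable plants with positive-definite cost matrices and Gaussian noise reaching every mode, and for any fixed norm, we prove the following.
\begin{itemize}
\item Let the spectral radius be one, with a single input or with unit-circle Jordan blocks of equal size.
For large weights, the relaxed policy is polynomially worse than periodic control.
When the unit-circle poles are roots of unity, its cost is at least the square of the optimal cost at the same rate, up to logarithms.
The square is exact for a single input, invertible dynamics, and full-rank noise.
\item If the plant is unstable, no weight brings the actuation rate below a positive constant.
\item If the plant is stable and benefits from control, the relaxed policy saves $O(r)$ at rate $r$, while the optimal saving has order $r\log(1/r)$.
\end{itemize}
The first statement is the main contribution, and its lower bound covers the example of \cite{no1}.
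Its proof shows that the actuations of the relaxed policy come in large clusters, and it needs no regularity of the switching boundary.
Two tools are borrowed: coupling by a change of measure \cite{atw} and, for stable plants, the idea behind the degrees-of-freedom formula for the lasso \cite{zou}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} describes the relaxed policy and the benchmark.
Section~\ref{sec:main} contains the main results.
An example and conclusions follow in Sections~\ref{sec:example} and \ref{sec:conclusion}.

\paragraph*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2\coloneqq x^\top Qx$.
The range of a matrix is denoted by $\ran$.
The letters $c,C$ stand for positive constants that may change between occurrences.
They depend on the plant, the cost matrices, and the chosen norm, but not on the regularization weight unless stated.
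We write $a\asymp b$ if $cb\le a\le Cb$.
For two trajectories, $\Delta x\coloneqq\tilde x-x$, and similarly for other signals.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^{n_u}$, $\E\|x_0\|^2<\infty$, and the $w_k$ are independent standard Gaussian vectors.
Throughout, $(A,B)$ and $(A,D)$ are controllable.
A policy selects $u_k$ from the information $\Fil_k$, which contains $x_0,w_0,\dots,w_{k-1}$ and is independent of $w_k,w_{k+1},\dots$.
We write $\E_k\coloneqq\E[\,\cdot\mid\Fil_k]$.
Let $\delta_k=1$ if $u_k\ne0$, and $\delta_k=0$ otherwise.
For $Q\succ0$ and $R\succ0$, the control cost and the actuation rate are
\begin{align*}
J_c&\coloneqq\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\big[\|x_k\|_Q^2+\|u_k\|_R^2\big],\\
J_r&\coloneqq\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[\delta_k].
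\end{align*}
The problem of \cite{no1} is to minimize $J_c+\theta J_r$ for a price $\theta>0$.
The underlying trade-off is
\[
J^\star(r)\coloneqq\inf\{J_c\colon J_r\le r\}.
\]

Fix any norm $\rho$ on $\R^{n_u}$.
For a weight $\gamma>0$, the \emph{relaxed problem} is to minimize
\begin{equation}\label{eq:relaxed}
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[g(x_k,u_k)],
\end{equation}
where $g(x,u)\coloneqq\|x\|_Q^2+\|u\|_R^2+\gamma\rho(u)$.
The Euclidean norm gives the relaxation simulated in \cite{no1}.
We allow $\gamma$ to be tuned independently of $\theta$ and compare the resulting rates and costs with $J^\star$.

\begin{remark}\label{rem:output}
Output feedback with a stationary Kalman filter, as in \cite{no1,no2}, reduces to this setting.
The state estimate obeys \eqref{eq:plant}, where $w_k$ is the normalized innovation and $\ran D$ is the range of the Kalman gain.
The estimation error adds a policy-independent constant to $J_c$.
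The pair $(A,D)$ is controllable under \cite[Assumption~2]{no1}, which gives the gain full row rank.
It is also controllable whenever $A$ has no eigenvalue in the open unit disk, because the filter is stable.
\end{remark}

\section{The Relaxed Policy and the Benchmark}
\label{sec:prelim}

This section identifies the two objects to be compared.

\subsection{Optimal Relaxed Policy}

\begin{lemma}\label{lem:bellman}
For each $\gamma>0$, there are a constant $\bar J$ and a convex, continuously differentiable $V\ge0$ of at most quadratic growth such that
\begin{equation}\label{eq:bellman}
\bar J+V(x)=\min_u\{g(x,u)+G(Ax+Bu)\},
\end{equation}
where $G(z)\coloneqq\E[V(z+Dw_0)]$.
The minimizer is unique and defines an optimal feedback for \eqref{eq:relaxed}, with value $\bar J$.
The closed loop has a square-integrable stationary solution that is a function of the past noise.
If $J_\gamma$ and $r_\gamma$ denote its control cost and actuation rate, then every optimal policy for \eqref{eq:relaxed} satisfies $J_c=J_\gamma$ and $J_r\ge r_\gamma$.
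\end{lemma}
\begin{proof}
See Appendix~\ref{app:bellman}.
\end{proof}

We call this stationary closed loop the \emph{relaxed policy}.
Lower bounds on $r_\gamma$ apply to all solutions of \eqref{eq:relaxed}.

\subsection{Optimal Trade-Off and Periodic Control}

We call $A$ \emph{stable}, \emph{marginal}, or \emph{unstable} if its spectral radius is less than, equal to, or greater than one.
For marginal $A$, let $m$ be the largest size of a Jordan block whose eigenvalue lies on the unit circle.
For stable $A$, let $J_0$ be the cost of $u\equiv0$, and let $S$ solve $S=Q+A^\top SA$.
Control can reduce the cost below $J_0$ exactly when $B^\top SA\ne0$; see \eqref{eq:stable} below.

\begin{lemma}\label{lem:benchmark}
The following hold as $r\to0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $A$ is marginal, then $J^\star(r)\asymp r^{-(2m-1)}$.
For each $p$ in an infinite set of integers with bounded gaps, some linear policy acting once every $p$ steps has $J_c\le Cp^{2m-1}$ and an average of $\E\|u_k\|$ at most $Cp^{-1/2}$.
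\item If $A$ is unstable, then $J^\star(r)\le\exp(C/r)$.
\item If $A$ is stable and $B^\top SA\ne0$, then $J_0-J^\star(r)\asymp r\log(1/r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:benchmark}.
\end{proof}

\section{Performance Limits of the Relaxed Policy}
\label{sec:main}

We begin with marginal plants, for which we need one structural condition.

\begin{assumption}\label{as:marginal}
The matrix $A$ is marginal. Moreover, $n_u=1$, or all Jordan blocks with eigenvalues on the unit circle have the same size.
\end{assumption}

The second alternative includes all Lyapunov-stable marginal plants.
Eigenvalues inside the unit circle are unrestricted.
Let $d$ be the rank of the multiplicative group generated by the unit-circle eigenvalues, so that $d=0$ exactly when they are all roots of unity.
Define
\[
T\coloneqq\gamma^{2/(4m-1)},\qquad \beta\coloneqq\frac1{2^{d+2}-2}.
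\]

\begin{theorem}\label{thm:marginal}
Under Assumption~\ref{as:marginal}, the following hold as $\gamma\to\infty$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item We have
\begin{equation}\label{eq:main}
J_\gamma\asymp T^{2m-1},\qquad r_\gamma\ge\frac{c\,T^{\beta-1}}{\log^2T}.
\end{equation}
Some periodic policy has $J_r\le r_\gamma$ and $J_c\le J_\gamma^{1-\beta+o(1)}$.
\item If $n_u=1$ and $B\in\ran(AD)$, then $r_\gamma\le C\sqrt{(\log T)/T}$.
If also $d=0$, then
\[
J_\gamma=J^\star(r_\gamma)^{2+o(1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:marginal}.
\end{proof}

The condition $B\in\ran(AD)$ holds if $A$ is invertible and $DD^\top\succ0$.
Periodic control attains the cost in \eqref{eq:main} with $O(1)$ actuations every $T$ steps.
The relaxed policy uses at least $T^{\beta-o(1)}$ of them.

The reason is as follows.
At an actuation, a dual variable reaches the boundary of the dual unit ball of $\rho$.
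This variable has a small drift and cannot cross the boundary, so it can hardly respond to the noise that follows.
Its response to the noise, however, is the curvature of $V$, and that curvature is large whenever a long idle interval is likely.
Thus only a small fraction of the actuations can precede a long idle interval.

Three lemmas make this argument precise.
Let $\Off_k^L$ be the event $u_k=\dots=u_{k+L-1}=0$.
The first lemma shows that long idle intervals do occur.

\begin{lemma}\label{lem:idle}
Under Assumption~\ref{as:marginal}, there is $\tau_0\in(0,1)$ such that, for large $\gamma$ and $L_0\coloneqq\lfloor\tau_0T\rfloor$, the relaxed policy satisfies $\Prob(\Off_0^{2L_0})\ge1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:idle}.
\end{proof}

The second lemma counts the actuations that accompany them.
It uses a lag $q$ after which all unit-circle modes nearly return to their phases.

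\begin{lemma}\label{lem:cluster}
Let Assumption~\ref{as:marginal} hold, and let $\gamma$ be large and $\varepsilon$ be small.
Suppose that an integer $q\ge2n$ satisfies
\begin{equation}\label{eq:lag}
|\lambda^q-1|+q/T\le\varepsilon\sqrt{q/T}
\end{equation}
for every unit-circle eigenvalue $\lambda$ of $A$.
Then $r_\gamma\ge c/(T\varepsilon\log^2(1/\varepsilon))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cluster}.
\end{proof}

\begin{lemma}\label{lem:lag}
For marginal $A$ and large $T$, some $q\ge2n$ satisfies \eqref{eq:lag} with $\varepsilon=CT^{-\beta}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lag}.
\end{proof}

The other two classes of plants need no structural condition.

\begin{theorem}\label{thm:other}
\mbox{}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $A$ is unstable, then $\inf_{\gamma>0}r_\gamma>0$.
\item If $A$ is stable, then $J_0-J_\gamma\le Cr_\gamma$ for all $\gamma>0$, with $C$ independent of $\rho$. Moreover, $r_\gamma\to0$ as $\gamma\to\infty$.
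\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

We now return to the objective of \cite{no1}.
Let $J^{\rm opt}(\theta)$ be the infimum of $J_c+\theta J_r$, and let $J^{\rm rel}(\theta)\coloneqq\inf_{\gamma>0}(J_\gamma+\theta r_\gamma)$ be the value of the best-tuned relaxation.

\begin{corollary}\label{cor:price}
Let $\theta\to\infty$. Under Assumption~\ref{as:marginal},
\[
J^{\rm opt}(\theta)\asymp\theta^{\frac{2m-1}{2m}},\qquad
J^{\rm rel}(\theta)\ge\theta^{\frac{2m-1}{2m-\beta}-o(1)},
\]
and periodic control attains the optimal order.
If $A$ is unstable, then $J^{\rm opt}(\theta)\le C\theta/\log\theta$ and $J^{\rm rel}(\theta)\ge c\theta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

By \cite[Th.~1]{no1}, and under its assumptions, the rollout policy with horizon $h$ exceeds the cost of its optimal periodic base policy by at most $1/h$.
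With a suitable base period, it therefore attains the optimal order for marginal plants.
Under Assumption~\ref{as:marginal}, it outperforms the best-tuned relaxation by a power of $\theta$.

\begin{remark}
Our results concern exact solutions of \eqref{eq:relaxed}.
They do not cover receding-horizon approximations, post-processing of the inputs, or penalties other than norms.
Marginal multi-input plants with unit-circle blocks of different sizes are not covered either, and we do not claim that $\beta$ is sharp for $d\ge1$.
\end{remark}

\section{Illustrative Example}
\label{sec:example}

Take the two-mass system of \cite{no1}, with unit masses, spring constant $2\pi^2$, one force input, noisy position measurements, and sampling period $0.1$.
The sampled matrix has a Jordan block of size two at $1$ and simple eigenvalues $\exp(\pm\pi\sqrt{-1}/5)$.
Hence $m=2$, $d=0$, and Assumption~\ref{as:marginal} holds.
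The cost matrices in \cite{no1} are positive definite, and $(A,D)$ is controllable by Remark~\ref{rem:output}.

Theorem~\ref{thm:marginal}(i) gives $J_\gamma\asymp\gamma^{6/7}$ and $r_\gamma\ge\gamma^{-1/7-o(1)}$.
At a large cost level $J$, the relaxed policy thus needs a rate of at least $J^{-1/6-o(1)}$, while periodic control needs only $O(J^{-1/3})$.
Equivalently, $J^{\rm rel}(\theta)\ge\theta^{6/7-o(1)}$, while $J^{\rm opt}(\theta)\asymp\theta^{3/4}$.
For large prices, neither retuning the weight nor solving the relaxed problem exactly can close this gap.

\section{Conclusion}
\label{sec:conclusion}

We have bounded the actuation rate of norm-regularized LQG control under persistent noise.
The relaxation has a rate floor for unstable plants and loses a logarithmic factor of the available saving for stable plants.
For marginal plants with one input or equal unit-circle blocks, it is polynomially worse than periodic control.
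These results give a reason to optimize the actuation timings directly when low rates are required.
It remains open to remove the block condition, to find the exact exponent for irrational frequencies, and to treat general convex penalties.

\appendix

We first collect some elementary estimates and then prove the results in the order in which they depend on each other.

\subsection{Preliminaries}

For $f\in\R^n$, let $\sigma_L(f)^2\coloneqq\sum_{i<L}\|f^\top A^iD\|^2$.
On $\Off_k^L$, the variable $f^\top x_{k+L}$ agrees with one that is conditionally Gaussian given $\Fil_k$, with standard deviation $\sigma_L(f)$.
Hence, for every policy and every $a>0$,
\begin{equation}\label{eq:ball}
\Prob(\Off_k^L)\le\Prob(|f^\top x_{k+L}|>a)+a/\sigma_L(f).
\end{equation}

For marginal $A$, let $P$ be the spectral projection associated with the unit circle.
Write $AP=U(I+N)$, where $U$ is semisimple, $N$ is nilpotent, and the two commute and vanish on $\ker P$.
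Negative powers of $U$ are taken on $\ran P$, and $U^0=N^0\coloneqq P$.
Then $N^m=0\ne N^{m-1}$.
We choose coordinates in which $P$ is an orthogonal projection and $U$ is an isometry of $\ran P$.

For a vector polynomial $f(k)=\sum_{j<m}a_jk^j$, we have $\sum_{k=1}^L\|f(k)\|^2\asymp\max_jL^{2j+1}\|a_j\|^2$, uniformly in $L\ge m$.
It follows that, for $L\ge2n$ and $e\in\R^n$,
\begin{align}
\sum_{k=1}^L\|A^ke\|^2&\ge cL^{2m-1}\|N^{m-1}e\|^2,\label{eq:growth}\\
\sum_{k=1}^LA^kDD^\top(A^k)^\top&\succeq cLP.\label{eq:gram}
\end{align}
For \eqref{eq:growth}, use the leading coefficient of $(I+N)^kPe$.
For \eqref{eq:gram}, controllability gives $\sum_{k=1}^L\|f^\top A^kD\|^2\ge c\sum_{k=1}^{L-n+1}\|f^\top A^k\|^2$, and we use the constant coefficient of $f^\top(I+N)^kP$.
Also, $\|A^k\|\le C(1+k)^{m-1}$.
Controllability implies $N^{m-1}B\ne0$ and $N^{m-1}D\ne0$.
In particular, for large $L$,
\begin{equation}\label{eq:sigma}
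\max_{\|f\|=1}\sigma_L(f)\ge cL^{m-1/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bellman}}
\label{app:bellman}

In this proof, constants may depend on $\gamma$.
Let $V_\alpha$ be the value function with discount factor $\alpha\in[1/2,1)$.
It is convex and even, so it is minimal at zero.
A stabilizing linear feedback shows that it is finite and that $(1-\alpha)V_\alpha(0)\le C$.
Since $g\ge0$, it solves the discounted Bellman equation, and the minimizing feedback is optimal \cite[Ch.~9]{bs}.
Along the optimal trajectory from zero,
\[
\sum_{k<n}\alpha^k\E[g(x_k,u_k)]\le(1-\alpha^n)V_\alpha(0)\le C.
\]
Add to this trajectory a noise-free one that steers $x$ to zero in $n$ steps.
This gives $0\le V_\alpha(x)-V_\alpha(0)\le C(1+\|x\|^2)$.
Along a subsequence $\alpha\uparrow1$, these convex functions converge locally uniformly to some $V$, and $(1-\alpha)V_\alpha(0)\to\bar J$.
Dominated convergence and $R\succ0$ yield \eqref{eq:bellman}.
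The minimizer is unique, continuous in $x$, and of at most linear growth.

To prove differentiability, fix $x$.
For $e\in\R^n$, choose $h_0,\dots,h_{n-1}$ linear in $e$ so that $e_0=e$ and $e_{k+1}=Ae_k-Dh_k$ give $e_n=0$.
If $(x_k,u_k)$ is the closed loop from $x$ driven by $w_k+h_k$, then $(x_k+e_k,u_k)$ is an admissible trajectory from $x+e$ driven by $w_k$.
After a Gaussian change of variables, \eqref{eq:bellman} gives
\[
V(x+e)\le\E\Big[\mathcal L\Big(\sum_{k<n}g(x_k+e_k,u_k)+V(x_n)\Big)\Big]-n\bar J.
\]
Here $\mathcal L=\exp\sum_k(\ip{h_k}{w_k}-\|h_k\|^2/2)$, and $(x_k,u_k)$ is now driven by $w_k$.
The right-hand side is smooth in $e$, and equality holds at $e=0$.
The convex function $V$ is therefore differentiable, and hence continuously differentiable.

Along the closed loop, define
\[
z_k\coloneqq Ax_k+Bu_k,\qquad \pi_k\coloneqq\nabla G(z_k).
\]
The optimality and envelope conditions for \eqref{eq:bellman} are
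\begin{align}
\zeta_k&\coloneqq-(2Ru_k+B^\top\pi_k)/\gamma\in\partial\rho(u_k),\label{eq:dual}\\
\nabla V(x_k)&=2Qx_k+A^\top\pi_k.\label{eq:envelope}
\end{align}
Thus $\ip{\zeta_k}{v}\le\rho(v)$ for all $v$, with equality at $v=u_k$.
Since $\pi_k=\E_k\nabla V(x_{k+1})$, we also have
\begin{equation}\label{eq:adjoint}
\pi_k=2Qz_k+A^\top\E_k\pi_{k+1}.
\end{equation}
For any pair $(\tilde x_k,\tilde u_k)$, these conditions imply
\begin{multline}\label{eq:convex}
g(\tilde x_k,\tilde u_k)-g(x_k,u_k)\ge\|\Delta x_k\|_Q^2+\|\Delta u_k\|_R^2\\
+\ip{\nabla V(x_k)}{\Delta x_k}-\ip{\pi_k}{\Delta z_k}.
\end{multline}
Let $\Breg_V(\tilde x,x)\coloneqq V(\tilde x)-V(x)-\ip{\nabla V(x)}{\tilde x-x}\ge0$, and define $\Breg_G$ likewise.
If $\tilde u_k$ is also given by the optimal feedback, then \eqref{eq:bellman} and \eqref{eq:convex} give
\begin{equation}\label{eq:bregman}
\begin{aligned}
\Breg_V(\tilde x_k,x_k)&\ge\|\Delta x_k\|_Q^2+\Breg_G(\tilde z_k,z_k),\\
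\Breg_G(\tilde z,z)&=\E[\Breg_V(\tilde z+Dw_0,z+Dw_0)].
\end{aligned}
\end{equation}

Since $V\ge0$, the feedback has average cost at most $\bar J$.
Its time-averaged state laws are tight and the chain is Feller, so it has an invariant law with finite second moment.
Under this law, $\E[g]=\bar J$ by \eqref{eq:bellman}.
Take a two-sided stationary solution, and let $x^{(K)}$ start from zero at time $-K$ with the same noise.
By stationarity and \eqref{eq:bregman},
\[
\sum_{K\ge0}\E\|x_0^{(K)}-x_0\|_Q^2\le\E[\Breg_V(0,x_0)]<\infty.
\]
Hence $x_0$ is a function of the past noise.

Finally, compare any policy $(\tilde x,\tilde u)$ of finite cost with the stationary solution, using the same $w_0,w_1,\dots$ and an independent past.
The last two terms of \eqref{eq:convex} telescope in expectation.
Young's inequality absorbs the terminal term, and we obtain
\begin{multline*}
\sum_{k<K}\E[g(\tilde x_k,\tilde u_k)]\ge K\bar J-C\\
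+\frac12\sum_{k<K}\E\big[\|\Delta x_k\|_Q^2+\|\Delta u_k\|_R^2\big].
\end{multline*}
So $\bar J$ is the optimal value, and for an optimal policy the last sum is $o(K)$.
This gives $J_c=J_\gamma$.
It also gives $J_r\ge r_\gamma$, because $\Prob(\tilde u_k\ne0)\ge\Prob(\|u_k\|>a)-a^{-2}\E\|\Delta u_k\|^2$ for every $a>0$.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:benchmark}}
\label{app:benchmark}

(i) Let $J_r\le r$ and $L=\lfloor1/(4r)\rfloor$.
The time average of $\Prob(\Off_k^L)$ is asymptotically at least $3/4$.
Apply \eqref{eq:ball} with $f$ from \eqref{eq:sigma} and $a=\sigma_L(f)/4$.
The time average of $\Prob(\|x_k\|>a)$ is then asymptotically at least $1/2$, so $J_c\ge cL^{2m-1}$.

For the upper bound, consider the periods $p$ such that $|(\lambda/|\lambda|)^{p-1}-1|<\varepsilon_0$ for all nonzero eigenvalues $\lambda$.
They are the shifted return times of a torus rotation to a neighborhood of the identity, so they have bounded gaps.
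For small $\varepsilon_0$, distinct eigenvalues have distinct $p$th powers, as required in \cite[Assumption~1]{no1}.
On the unit circle, these powers are uniformly separated.

A Jordan basis splits $\ran P$ into $U$-invariant subspaces $\mathcal E_0,\dots,\mathcal E_{m-1}$ with $N\mathcal E_j=\mathcal E_{j+1}$, where $\mathcal E_m=\{0\}$.
Let $\Gamma_p$ multiply $\mathcal E_j$ by $p^{-j}$ and vanish on $\ker P$.
Then $\chi_k\coloneqq\Gamma_px_k$ obeys
\[
\chi_{k+1}=U(I+N/p)\chi_k+\Gamma_pBu_k+\Gamma_pDw_k.
\]
Sampling every $p$ steps, with one input per period, gives bounded system matrices and a noise covariance of order at most $p$.
Every limit of the sampled pairs has the form
\[
\big(\bar U\exp(N),\ \bar UU^{-1}\exp(N)\Gamma_\infty B\big),
\]
where $\bar U$ is a limit of $U^p$.
By the separation of the powers, a left eigenvector $f^*$ of $\bar U\exp(N)$ on $\ran P$ is a left eigenvector of $A$ and annihilates $\ran N$.
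Thus $f^*\Gamma_\infty B=f^*B\ne0$, and the limit pair is controllable.

By compactness, for large $p$ the sampled pairs admit bounded, uniformly exponentially stabilizing gains.
In steady state, these give $\E\|\chi_k\|^2+\E\|u_k\|^2\le Cp$ at all times.
The stable part of the state also has second moment at most $Cp$, and $\|Px_k\|\le Cp^{m-1}\|\chi_k\|$.
Both claimed bounds follow.

(ii) Every $\lceil n/r\rceil$ steps, apply the $n$ inputs that would steer the current state to zero without noise.
After a transient, the state depends only on the last $2\lceil n/r\rceil$ noise samples, with gains at most $\exp(C/r)$.

(iii) Write $x=x^w+x^u$, where $x^w$ is the response to the noise alone, and put $\eta_k\coloneqq B^\top SAx_k^w$.
We have
\[
\ip{Qx^w_k}{x^u_k}-\ip{\eta_k}{u_k}=\ip{Sx^w_k}{x^u_k}-\E_k\ip{Sx^w_{k+1}}{x^u_{k+1}}.
\]
Hence, for a policy of finite cost, $J_c-J_0$ is the upper time average of
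\begin{equation}\label{eq:stable}
\E\big[\|x_k^u\|_Q^2+\|u_k\|_R^2+2\ip{\eta_k}{u_k}\big].
\end{equation}
This expression is at least $-\E[\delta_k\|\eta_k\|_{R^{-1}}^2]$.
Gaussian tails and Jensen's inequality then bound the saving by $Cr\log(1/r)$.

Conversely, the stationary covariance of $x^w$ is positive definite, so $s_k=\ip v{\eta_k}$ has positive limiting variance for some unit vector $v$.
Set $u_k=-\varepsilon_0s_kv$ when $|s_k|$ exceeds the threshold that gives rate $r$, and $u_k=0$ otherwise.
Since $A$ is stable, the first two terms of \eqref{eq:stable} are on average at most $C\E\|u_k\|^2$.
For small fixed $\varepsilon_0$, the saving is at least $c\lim_k\E[\delta_ks_k^2]\ge cr\log(1/r)$.
\hfill\QED

\subsection{Estimates for the Costate}

From here through Appendix~\ref{app:marginal}, signals refer to the relaxed policy and $\gamma=T^{2m-1/2}$ is large.
Define
\begin{align*}
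\phi_k&\coloneqq U^{-k}\pi_k/\gamma,\qquad Y_k\coloneqq T(\|z_k\|+\|u_k\|)/\gamma,\\
Z_k&\coloneqq1+Y_k+\|\phi_k\|+T\|N^\top\phi_k\|+T\|(I-P)\pi_k\|/\gamma,
\end{align*}
and $\hat Z_k\coloneqq\max_{0\le j\le T}\E_kZ_{k+j}\ge Z_k$.
Since $U$ is an isometry commuting with $N$, the sequences $\|\phi_k\|$, $Z_k$, and $\hat Z_k$ are stationary.
When $u_k\ne0$, put $e_k\coloneqq U^{-k}Bu_k/\rho(u_k)$.

\begin{lemma}\label{lem:costate}
Under Assumption~\ref{as:marginal}, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $J_\gamma\asymp T^{2m-1}$ and $\E\|u_k\|\le CT^{-1/2}$.
\item $\E Z_k^2\le C$ and $\Prob(\max_{0\le k\le T}\hat Z_k>b)\le C/b$.
\item $\|\E_k\phi_{k+1}-\phi_k\|\le CZ_k/T$. For $L\le T$, we have $\E\max_{0\le j\le L}\|\phi_{k+j}-\phi_k\|^2\le CL/T$.
\item If $\rho(v)=1$, then $1+\ip{\phi_k}{U^{-k}Bv}\ge-CZ_k/T$.
If $u_k\ne0$, then $|1+\ip{\phi_k}{e_k}|\le CZ_k/T$.
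\item If $u_k\ne0$ and $Z_k\le cT$, then $\|N^{m-1}e_k\|\ge c/Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:benchmark}(i) with $p\asymp T$ gives $\bar J\le CT^{2m-1}$, which implies both upper bounds.
Write $x_L$ as $A^Lx_0$ plus the noise response plus the input response.
The noise response is symmetric and independent of $x_0$, so \eqref{eq:sigma} gives
\[
\E\|x_L\|\ge cL^{m-1/2}-CL^mT^{-1/2}.
\]
Taking $L$ to be a small multiple of $T$ proves the lower bound.

(b) By (a), $\E Y_k^2\le CT^{2-2m}$.
We claim that
\begin{equation}\label{eq:maxY}
\E\max_{0\le k\le4T}Y_k\le C.
\end{equation}
For $m\ge2$, bound the maximum by the root of the sum of squares.
For $m=1$, we have $T/\gamma=T^{-1/2}$, and $A$ is power bounded.
Both $\|z_0\|$ and $\sum_{k\le4T}\|u_k\|$ have mean $O(\sqrt T)$.
So does the maximum of the noise response, by Doob's inequality on $\ran P$ and by the sum of squares on $\ker P$.
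This proves \eqref{eq:maxY}.

Choose $F$ with $A+BF$ nilpotent.
Substitute $A=(A+BF)-BF$ in \eqref{eq:adjoint}, iterate $n$ times, and bound $B^\top\pi$ by \eqref{eq:dual}.
This gives
\begin{equation}\label{eq:p1}
\|\pi_k\|/\gamma\le C+CT^{-1}\sum_{i=0}^n\E_kY_{k+i}.
\end{equation}
Iterating the stable part of \eqref{eq:adjoint} for $L=\lfloor T\rfloor$ steps gives, for some $\alpha<1$,
\begin{equation}\label{eq:p2}
\frac T\gamma\|(I-P)\pi_k\|\le C\sum_{i<L}\alpha^i\E_kY_{k+i}+\frac C\gamma\E_k\|\pi_{k+L}\|.
\end{equation}
The remaining part of \eqref{eq:adjoint} reads
\begin{equation}\label{eq:phi}
\E_k\phi_{k+1}=(I+N^\top)^{-1}(\phi_k-2U^{-k}Qz_k/\gamma).
\end{equation}
Hence $f(j)\coloneqq(I+N^\top)^{-j}\phi_k$ satisfies, for $0\le j\le T$,
\begin{equation}\label{eq:p3}
\|f(j)\|\le\E_k\|\phi_{k+j}\|+CT^{-m-1/2}\sum_{i<j}\E_k\|z_{k+i}\|.
\end{equation}
Now $f$ is a polynomial of degree less than $m$, and $N^\top\phi_k=f(-1)-f(0)$.
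Lagrange interpolation gives
\[
T\|N^\top\phi_k\|\le C\sum_{i<m}\|f(i\lfloor T/m\rfloor)\|.
\]
Together with \eqref{eq:p1}, \eqref{eq:p2}, \eqref{eq:p3}, and Minkowski's inequality, this proves $\E Z_k^2\le C$.
The same bounds give $Z_k\le C\E_k\Xi$ for $0\le k\le2T$, where
\[
\Xi\coloneqq1+\max_{0\le j\le4T}Y_j+T^{-m-1/2}\sum_{0\le j\le4T}\|z_j\|.
\]
Thus $\hat Z_k\le C\E_k\Xi$ for $0\le k\le T$.
Since $\E\Xi\le C$, the maximal inequality for martingales completes (b).

(c) The drift bound follows from \eqref{eq:phi}.
Since $\E\|\phi_k\|^2$ is constant,
\[
\E\|\phi_{k+1}-\E_k\phi_{k+1}\|^2=\E\|\phi_k\|^2-\E\|\E_k\phi_{k+1}\|^2\le C/T.
\]
Apply Doob's inequality to the martingale part and Minkowski's inequality to the drift.

(d) By \eqref{eq:dual}, $\ip{\phi_k}{U^{-k}Bv}=-\ip{\zeta_k}v+O(Z_k/T)$ whenever $\rho(v)=1$.

(e) Assumption~\ref{as:marginal} ensures that $N^{m-1}Bv=0$ implies $PBv\in\ran N$.
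Indeed, for one input the premise forces $v=0$, and for equal blocks we have $\ker N^{m-1}\cap\ran P=\ran N$.
Consequently, $e_k=Na+e'$ with $\|a\|\le C$ and $\|e'\|\le C\|N^{m-1}e_k\|$.
Part (d) now gives $1\le CZ_k/T+CZ_k\|N^{m-1}e_k\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:idle}}
\label{app:idle}

Call an actuation at time $k$ \emph{regular} if $\|N^{m-1}e_k\|\ge c_0$.
By Lemma~\ref{lem:costate}(b) and (e), we can fix $c_0>0$ so that all actuations in $[0,T]$ are regular with probability at least $3/4$.

Let $\tau\in(0,1/4)$ and an integer $K$ be chosen later.
The constants below do not depend on them, and $T$ is taken large after they are fixed.
Set
\[
\ell\coloneqq n\lfloor\tau T/(nK)\rfloor,\quad L\coloneqq K\ell,\quad I_j\coloneqq[j\ell,(j+1)\ell).
\]
It suffices to show that $I_0$ contains a regular actuation with probability at most $1/4$.
The lemma then holds with $\tau_0=\tau/(4K)$.

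Suppose otherwise.
A regular actuation satisfies $\ip f{N^{m-1}e_k}\ge c_0/\sqrt n$ for one of the $2n$ signed coordinate vectors $f$, in which case we call it an $f$-actuation.
For some fixed $f$, the expected number of intervals among $I_0,\dots,I_{K-1}$ that contain an $f$-actuation is at least $K/(8n)$.
The event $\mathcal A$ that at least $K/(16n)$ of them do so has probability at least $1/(16n)$.

\emph{Step 1: A perturbed copy.}
Let $\tilde x$ follow the optimal feedback from $\tilde x_0=x_0$, driven by $w_k+h_k$.
A tilde marks a quantity evaluated on this trajectory.
If $\tilde x$ has an $f$-actuation in $I_j$, $j<K$, let $t_j$ be the first one.
Split $I_{j+1}$ into groups of $n$ steps.
On each group, choose $h_k$ so that $\|h_k\|\le CL^{-1/2}$ and
\begin{equation}\label{eq:push}
\sum_{k\in\text{group}}U^{-k}Dh_k\in nL^{-1/2}\tilde e_{t_j}+\ran N.
\end{equation}
This is possible because $(A,D)$ is controllable and $AP$ agrees with $U$ modulo $\ran N$.
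At all other times, set $h_k=0$.

Each $h_k$ is a function of the past of $\tilde x$, and $\sum_k\|h_k\|^2\le C$.
The Gaussian likelihood ratio $\mathcal L$ of the law of $\tilde x$ with respect to that of $x$ therefore satisfies $\E\mathcal L^2\le C$ and $\E\mathcal L^{-1}\le C$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:transfer}
\Prob(\tilde{\mathcal A})\ge c,\qquad \E\tilde X\le C(\E X^2)^{1/2}
\end{equation}
for every nonnegative functional $X$ of the trajectory.

\emph{Step 2: The copies stay close.}
Convexity of $G$ gives
\begin{multline*}
\Breg_G(\tilde z_k+Dh_k,z_k)-\Breg_G(\tilde z_k,z_k)\\
\le\E_k\ip{\nabla V(\tilde x_{k+1})-\nabla V(x_{k+1})}{Dh_k}.
\end{multline*}
Combining this with \eqref{eq:bregman} and summing, we obtain
\begin{multline}\label{eq:energy}
\sum_{k\le4L}\E\|\Delta x_k\|_Q^2\\
\le\sum_k\E\ip{\nabla V(\tilde x_{k+1})-\nabla V(x_{k+1})}{Dh_k}.
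\end{multline}
Let $X_j$ be the oscillation of $\phi_k$ on $[j\ell,(j+2)\ell]$ plus the maximum of $Z_k/T+\|x_k\|/\gamma$ there.
Lemma~\ref{lem:costate} gives $\E X_j^2\le C\ell/T$.
For $k\in I_{j+1}$, \eqref{eq:envelope} yields
\[
\nabla V(x_{k+1})/\gamma=U^k\phi_{t_j}+O(X_j),
\]
and likewise for $\tilde x$.
By \eqref{eq:push}, the contribution of a perturbed interval $I_{j+1}$ to the right-hand side of \eqref{eq:energy} is, before taking expectations,
\[
\gamma\ell L^{-1/2}\big[\ip{\tilde\phi_{t_j}-\phi_{t_j}}{\tilde e_{t_j}}+O(X_j+\tilde X_j)\big].
\]
Lemma~\ref{lem:costate}(d) holds at every state.
It gives $\ip{\tilde\phi_{t_j}}{\tilde e_{t_j}}\le-1+C\tilde X_j$ and $\ip{\phi_{t_j}}{\tilde e_{t_j}}\ge-1-CX_j$.
The bracket is thus at most $C(X_j+\tilde X_j)$.
Summing over $j$ and using \eqref{eq:transfer}, we find
\begin{equation}\label{eq:close}
\sum_{k\le4L}\E\|\Delta x_k\|_Q^2\le C\gamma\sqrt{L\ell/T}\le CT^{2m}/\sqrt K.
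\end{equation}

\emph{Step 3: The copies must separate.}
Let $3L\le t\le4L$.
All perturbations occur before time $2L$, and $h_k$ contributes $(I+N)^{t-1-k}U^{-k}Dh_k$ to $U^{1-t}\Delta x_t$.
For $L\le s\le4L$,
\[
(I+N)^sP=\frac{s^{m-1}}{(m-1)!}N^{m-1}+O(L^{m-2}).
\]
By \eqref{eq:push}, each perturbed group therefore adds at least $cL^{m-3/2}$ to $\ip f{U^{1-t}\Delta x_t}$.
On $\tilde{\mathcal A}$ there are at least $cL$ such groups, so
\[
\|\Delta x_t\|\ge cL^{m-1/2}-CL^{m-1}\sum_{k<4L}(\|u_k\|+\|\tilde u_k\|).
\]
We have $\E\sum_{k<4L}\|u_k\|\le C\sqrt{\tau L}$.
By Markov's inequality and \eqref{eq:transfer}, the subtracted term exceeds half of the first term with probability at most $C\tau^{1/4}$.
Fix $\tau$ so that this is less than half the lower bound on $\Prob(\tilde{\mathcal A})$.
The left-hand side of \eqref{eq:close} is then at least $c(\tau T)^{2m}$, a contradiction for large $K$.
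\hfill\QED

\subsection{Proof of Lemma~\ref{lem:cluster}}
\label{app:cluster}

By \eqref{eq:ball}, \eqref{eq:sigma}, and Lemma~\ref{lem:costate}(a), there is $L_1\asymp T$ with $\Prob(\Off_{-L_1}^{L_1})\le1/8$.
By Lemma~\ref{lem:costate}(b), we can fix $b$ so that $\hat Z_k\le b$ throughout $[-L_1,0)$ with probability at least $7/8$.
Combine these facts with Lemma~\ref{lem:idle}, and consider the last actuation before time zero.
With probability at least $1/4$, it occurs at some $k\in[-L_1,0)$ for which $\hat Z_k\le b$ and $\Off_{k+1}^{2L_0}$ holds.
Stationarity gives
\[
\Prob(u_0\ne0,\ \hat Z_0\le b,\ \Off_1^{2L_0})\ge c/T.
\]
It thus suffices to prove that, on $\{u_0\ne0,\ \hat Z_0\le b\}$,
\begin{equation}\label{eq:goal}
\Prob(\Off_1^{2L_0}\mid\Fil_0)\le C\varepsilon\log^2(1/\varepsilon).
\end{equation}
We condition on such a past and write $e\coloneqq e_0$.
Then $\|e\|\le C$, and $\|N^{m-1}e\|\ge c$ by Lemma~\ref{lem:costate}(e).
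Let $M\coloneqq\lceil\log_2(1/\varepsilon)\rceil$.
Since \eqref{eq:lag} implies $q\le\varepsilon^2T$, we have $Mq\le L_0$ for small $\varepsilon$.

\emph{Step 1: The dual slack stays small.}
Define
\[
s_j\coloneqq1+\ip{\pi_j}e/\gamma=1+\ip{\phi_j}{U^{-j}e}.
\]
By Lemma~\ref{lem:costate}(d), $|s_0|\le C/T$ and $s_j\ge-CZ_j/T$.
By Lemma~\ref{lem:costate}(c), $\E_0s_j-s_0\le C(j/T+\|U^j-P\|)$ for $j\le T$.
The lower bound on $s_j$ converts this into a bound on $\E_0|s_j|$.
Using \eqref{eq:lag}, we obtain
\begin{equation}\label{eq:slack}
\E_0|s_{iq}|\le Ci\varepsilon\sqrt{q/T},\qquad1\le i\le M.
\end{equation}

\emph{Step 2: Idle intervals create curvature.}
Let $H(z)$ be the probability of $\Off_1^{L_0}$ for the closed loop started from $x_1=z+Dw_0$.
Fix $z$ and put $F(a)\coloneqq\ip{\nabla G(z+ae)}e$.
We claim that, for $a_1<a_2$,
\begin{equation}\label{eq:curvature}
F(a_2)-F(a_1)\ge cT^{2m-1}\int_{a_1}^{a_2}H(z+ae)\,da.
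\end{equation}
Drive the closed loops from $z+ae$ and $z+(a+t)e$, $t>0$, by the same noise.
While both are idle, $\Delta x_{k+1}=tA^ke$.
Convexity, \eqref{eq:bregman}, and \eqref{eq:growth} give
\begin{align*}
t\,(F(a+t)-F(a))&\ge\Breg_G(z+(a+t)e,z+ae)\\
&\ge ct^2T^{2m-1}\Prob(\text{both satisfy }\Off_1^{L_0}).
\end{align*}
Divide by $t^2$, integrate over $[a_1,a_2]$, and let $t\downarrow0$.
The left-hand side tends to $F(a_2)-F(a_1)$.
For each noise sequence, the values of $a$ that lead to $\Off_1^{L_0}$ form a Borel set.
Since translation is continuous in $L^1_{\rm loc}$, Fubini's theorem and dominated convergence yield \eqref{eq:curvature}.

\emph{Step 3: Comparison on one block.}
Block $i$ consists of the times $(i-1)q+1,\dots,iq$.
If it is idle, then
\[
z_{iq}=A^qz_{(i-1)q}+\sum_{l=1}^qA^lDw_{iq-l}.
\]
By \eqref{eq:gram}, the last sum maps some unit vector in the space of these $q$ noise samples to $\sigma e$, where $\sigma\ge c\sqrt q$.
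Let $\xi$ be the noise coordinate along that vector, and let $\nu$ be its standard Gaussian law.
Condition on $\Fil_{(i-1)q}$ and on the orthogonal coordinates.
Let $\mathcal S$ be the set of $\xi$ for which the block is idle.
On $\mathcal S$, we have $z_{iq}=z+\xi\sigma e$ for a fixed $z$, and $s_{iq}$ equals the nondecreasing function $s(\xi)\coloneqq1+F(\sigma\xi)/\gamma$.

If $\nu(\mathcal S)\le1/2$, call all of $\mathcal S$ \emph{outer}.
Otherwise, take the smallest $\xi_-$ and the largest $\xi_+$ such that
\[
\nu(\mathcal S\cap(-\infty,\xi_-])=\nu(\mathcal S\cap[\xi_+,\infty))=1/4.
\]
Call these two parts outer and the rest of $\mathcal S$ \emph{inner}.
Monotonicity of $s$ and \eqref{eq:curvature} give
\begin{align*}
4\int_{\mathcal S}|s|\,d\nu&\ge s(\xi_+)-s(\xi_-)\\
&\ge c\sqrt{q/T}\int_{\rm inner}H(z+\xi\sigma e)\,d\nu(\xi).
\end{align*}
Now average over the conditioning and use the Markov property and \eqref{eq:slack}.
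Given $\Fil_0$, the probability that block $i$ is inner and is followed by $L_0$ idle steps is at most $Ci\varepsilon$.

\emph{Step 4: Combining the blocks.}
Given its past, each block is outer with probability at most $1/2$.
On $\Off_1^{2L_0}$, either all $M$ blocks are outer, or one of them is inner and is followed by $L_0$ idle steps.
The probability in \eqref{eq:goal} is therefore at most $2^{-M}+CM^2\varepsilon$.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:lag}}
\label{app:lag}

Let $q_0\ge2n$ be a multiple of the order of the torsion subgroup of the group generated by the unit-circle eigenvalues.
There is $\omega\in\R^d$ such that $|\lambda^{q_0k}-1|\le C\operatorname{dist}(k\omega,\Z^d)$ for each such eigenvalue and all $k\in\Z$.
If $d=0$, take $q=q_0$.

Otherwise, consider the lattice
\[
\{(k/T,\,k\omega+z)\colon k\in\Z,\ z\in\Z^d\},
\]
which has covolume $1/T$.
Let linearly independent lattice vectors $v_1,\dots,v_{d+1}$ attain its successive minima $\mu_1\le\dots\le\mu_{d+1}$.
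Put $\Pi_j\coloneqq\prod_{i\ge j}\mu_i$ and $\Pi_{d+2}\coloneqq1$.
Minkowski's second theorem \cite[Ch.~VIII]{cassels} bounds the product of the minima by a dimensional constant times the covolume, so $\Pi_1\le C/T$.

Let $a_i$ be the first coordinate of $v_i$.
For large $T$, we have $\mu_1<1$ and hence $a_1\ne0$.
Define $\kappa\coloneqq\min\{\mu_i^2/|a_i|\colon a_i\ne0\}$.
For each $j$, we can complete $v_1,\dots,v_j$ to a basis of $\R^{d+1}$ with coordinate vectors from $\{0\}\times\Z^d$.
The determinant of this basis has modulus at least $1/T$.
Expanding along the first coordinate and using Hadamard's inequality, we get
\[
\frac1T\le\sum_{i\le j}\frac{|a_i|}{\mu_i}\prod_{l\le j}\mu_l\le\frac{C\mu_j}{\kappa T\,\Pi_{j+1}}.
\]
Thus $\Pi_j\ge c\kappa\Pi_{j+1}^2$.
Downward induction gives $\Pi_1\ge(c\kappa)^{2^{d+1}-1}$, so $\kappa\le CT^{-2\beta}$.
The vector attaining $\kappa$ has first coordinate $\pm k/T$ with $k\ge1$, and its length is $\sqrt{\kappa k/T}$.
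Therefore $q=q_0k$ satisfies \eqref{eq:lag} with $\varepsilon=CT^{-\beta}$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:marginal}}
\label{app:marginal}

(i) Lemmas~\ref{lem:cluster}, \ref{lem:lag}, and \ref{lem:costate}(a) give \eqref{eq:main}.
Lemma~\ref{lem:benchmark}(i) provides a period $p\in[1/r_\gamma,1/r_\gamma+C]$ whose cost is at most
\[
Cr_\gamma^{-(2m-1)}\le CJ_\gamma^{1-\beta}(\log J_\gamma)^{4m-2}.
\]

(ii) After rescaling $\gamma$, we may take $\rho(u)=|u|$.
Let $F(s)\coloneqq G(Ax_0+sB)$.
By \eqref{eq:bellman}, $V(x)-\|x\|_Q^2$ is convex, and hence so is $F(s)-s^2B^\top QB$.
Write $B=AD\bar w$.
Replacing $w_{-1}$ by $w_{-1}+t\bar w$, $t>0$, changes $u_0$ to the minimizer of
\[
Ru^2+\gamma|u|+F(u+t).
\]
If $u_0<0$ before the shift, then $F'(0)>\gamma$.
The displayed function then has a positive derivative at $u=-c_1t$, where $c_1\coloneqq B^\top QB/(R+B^\top QB)$.
The new input is therefore less than $-c_1t$.
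A Gaussian change of variables gives
\[
\Prob(u_0<0)\le\E\big[\exp(t\ip{\bar w}{w_{-1}});\ |u_0|\ge c_1t\big].
\]
Take $t=(\log T)^{-1/2}$.
The exponential is bounded outside an event of probability $T^{-2}$, which contributes at most $C/T$.
Hence
\[
\Prob(u_0<0)\le C\E|u_0|/t+C/T\le C\sqrt{(\log T)/T}.
\]
The case $u_0>0$ is symmetric.
If $d=0$, then $r_\gamma=T^{-1/2+o(1)}$ by (i), and Lemma~\ref{lem:benchmark}(i) gives $J^\star(r_\gamma)=J_\gamma^{1/2+o(1)}$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:other}}
\label{app:other}

(i) A fixed stabilizing linear feedback gives $\bar J\le C(1+\gamma)$.
Hence $\E\|u_k\|\le C$ for all $\gamma$, by the quadratic term if $\gamma\le1$ and by the norm term otherwise.
Let $f^*A=\lambda f^*$ with $f\ne0$ and $|\lambda|>1$.
Stationarity and \eqref{eq:plant} give $(|\lambda|-1)\E|f^*x_k|\le C$.
Since $f^*D\ne0$, the real or the imaginary part of $f$ has $\sigma_L\ge c|\lambda|^L$.
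By \eqref{eq:ball}, some $L$ independent of $\gamma$ satisfies $\Prob(\Off_0^L)\le1/2$.
Therefore $r_\gamma\ge1/(2L)$.

(ii) Use the stationary versions of $x^w$, $x^u$, and $\eta$ from Appendix~\ref{app:benchmark}, and let $a\coloneqq-\E\ip{\eta_k}{u_k}$.
By \eqref{eq:stable} and comparison with $u\equiv0$, we have $0\le J_0-J_\gamma\le2a$.
By \eqref{eq:adjoint}, $\psi_k\coloneqq\pi_k-2SAx_k^w$ satisfies
\[
\psi_k=2Qx_{k+1}^u+A^\top\E_k\psi_{k+1}.
\]
Drive a second stationary copy by $\tilde w=\alpha w+\sqrt{1-\alpha^2}\,w'$, where $w'$ is an independent copy of $w$ and $\alpha\in(0,1)$.
The recursion holds for both copies in the joint filtration.
Since $x^u_{k+1}$ is known at time $k$, stationarity gives
\[
\E\ip{\Delta\psi_k}{B\Delta u_k}=2\E\|\Delta x^u_k\|_Q^2\ge0.
\]
Moreover, $\ip{\Delta\zeta_k}{\Delta u_k}\ge0$ because $\partial\rho$ is monotone.
Inserting \eqref{eq:dual}, we obtain
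\[
\E\|\Delta u_k\|_R^2\le-\E\ip{\Delta\eta_k}{\Delta u_k}=2(1-\alpha)a.
\]
The difference $\Delta u_k$ vanishes unless one of the two exchangeable copies acts.
The Cauchy--Schwarz inequality thus yields
\begin{align*}
2(1-\alpha)a&\le2\E\big[\delta_k\|\Delta\eta_k\|_{R^{-1}}^2\big]\\
&\le2\big[(1-\alpha)^2+(1-\alpha^2)r_\gamma\big]\E\|\eta_k\|_{R^{-1}}^2.
\end{align*}
Divide by $1-\alpha$ and let $\alpha\uparrow1$.
This gives $J_0-J_\gamma\le4r_\gamma\E\|\eta_k\|_{R^{-1}}^2$.

Finally, $J_\gamma\le J_0$, the stability of $A$, and \eqref{eq:adjoint} bound $\E\|2Ru_k+B^\top\pi_k\|^2$ uniformly in $\gamma$.
At an actuation, this vector has norm at least $c\gamma$ by \eqref{eq:dual}.
Hence $r_\gamma\le C/\gamma^2$.
\hfill\QED

\subsection{Proof of Corollary~\ref{cor:price}}
\label{app:price}

The statements on $J^{\rm opt}$ follow from Lemma~\ref{lem:benchmark}.
The relevant rate has order $\theta^{-1/(2m)}$ in the marginal case and is a large multiple of $1/\log\theta$ in the unstable case.
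Theorem~\ref{thm:other}(i) bounds $J^{\rm rel}$ for unstable $A$.

Let Assumption~\ref{as:marginal} hold.
For bounded $\gamma$, the cost $J_\gamma$ is bounded, so $r_\gamma\ge c$ by \eqref{eq:ball} and \eqref{eq:sigma}.
For large $\gamma$, use \eqref{eq:main}.
If $T\ge\theta^{1/(2m-\beta)}$, then $J_\gamma$ alone gives the claimed bound. Otherwise $\theta r_\gamma$ does.
\hfill\QED

\end{document}
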